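# COMPLETELY LOCAL B-SPLINE WAVELET SHRINKAGE: THE EXACT COST IN CONDITION NUMBER AND NOISE VARIANCE

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinkage estimators built on B-wavelets interpolate and reconstruct with finite filters, but they decompose with infinite ones. We determine the cost of making the decomposition finite as well, while keeping exact reconstruction and the same spline spaces of order $m\ge 2$. The wavelets of one level may cycle through $p$ shapes, and no bound is placed on the filter lengths. For every $m$ and $p$ we find the exact infimum of the Riesz condition number and of the noise variance per coefficient. One sequence of bases approaches both infima. For cubic splines, the infimum of the condition number falls from $64$ with one shape to $1.575\ldots$ with two. As $m$ grows, the infima stay bounded if and only if $p$ is at least of order $\sqrt m$. For Gaussian noise and Hölder smoothness $1/2<\alpha\le m-2$, we deduce lower and upper bounds on the risk of coordinatewise estimators that are required to converge faster at the zero function.

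**Keywords:** B-spline, biorthogonal wavelet, condition number, lifting, wavelet threshold, nonparametric regression.

## 1 Introduction

This article concerns the procedure of Wang [1] for estimating a Hölder continuous function from equally spaced noisy values. The sample is converted to a spline by local interpolation. The spline is decomposed into B-wavelets, and the coefficients are shrunk and thresholded before reconstruction. Only the decomposition uses infinite filters. In [1] the noise coefficients of each level are shown to be stationary, and their variance is bounded with constants left to numerical evaluation.

We ask how well such a procedure can behave when every filter is finite. A basis with one wavelet shape, which keeps the coefficients stationary, has condition number at least $4^{m-1}$. However, the initial coefficients in [1] are themselves stationary only with period two. This suggests allowing a period $p$ at every level.

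We solve the resulting extremal problem for all $m\ge2$ and $p\ge1$. Theorem 4.1 gives lower bounds for the condition number and the noise variance, whatever the filter lengths. Theorem 5.1 constructs bases that come arbitrarily close to both bounds, with filters that lengthen as the bounds are approached. Theorem 5.2 evaluates the optimal condition number $\kappa_{m,p}$ in closed form and shows that

$$\log\kappa_{m,p}=\frac{2-(-1)^p}{2}\,\frac m{p^2}+O\Big(\frac m{p^4}+\frac1p\Big).$$

Section 6 draws the consequences for estimation under Gaussian noise.

## 2 B-Spline Multiresolution and Local Wavelet Bases

Let $\varphi=N_m$ be the cardinal B-spline of order $m\ge2$, and let $V_j$ be the closed span in $L^2(R)$ of $\{\varphi(2^j\cdot-k)\}_{k\in Z}$. Unmarked norms are $L^2$ norms. We write $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$, and $\operatorname{ave}F$ for the mean of a $2\pi$-periodic function. We have $|\hat\varphi(\xi)|=|\sin(\xi/2)/(\xi/2)|^m$. By the classical theorem on the zeros of Euler–Frobenius polynomials [2], there are $\rho_1,\dots,\rho_{m-1}\in(0,1)$ such that

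$$E(\omega):=\sum_k|\hat\varphi(\omega+2\pi k)|^2=\text{const}\cdot\prod_{r=1}^{m-1}|1+\rho_re^{i\omega}|^2. \tag{2.1}$$

A column $\Psi=(\psi^0,\dots,\psi^{p-1})^T$ of real, compactly supported functions in $V_1$ generates a *local basis of order $m$ and period $p$* if the following hold.

(i) The functions $\psi^a_{j,k}=2^{j/2}\psi^a(2^j\cdot-pk)$, with $0\le a<p$ and $j,k\in Z$, form a Riesz basis of $L^2(R)$.

(ii) Those with $j<0$ have closed span $V_0$.

(iii) The functions of the dual basis have compact support.

Thus the spline spaces and the number of coefficients per unit length are the same for every $p$. Write $\lambda=(a,j,k)$, and let $A$ and $B$ be the best constants in

$$A\sum c_\lambda^2\le\Big\|\sum c_\lambda\psi_\lambda\Big\|^2\le B\sum c_\lambda^2. \tag{2.2}$$

Let $\tilde\psi^a$ be the dual function of $\psi^a$. Translation by $p$ preserves $V_0$ and permutes the wavelets of each level $j\ge0$, while dilation by two permutes the whole basis. Hence (i) and (ii) imply that the dual function of $\psi^a_{j,k}$ is $\tilde\psi^a_{j,k}$. We study the *condition number* and the *variance factor*

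$$\kappa(\Psi)=\frac BA,\qquad \nu(\Psi)=\frac1p\sum_{a=0}^{p-1}\|\psi^a\|^2\|\tilde\psi^a\|^2 .$$

Both would equal one for an orthonormal basis. Their optimal values will be expressed through

$$\Gamma(\omega)=\frac{E(\omega/2)E(\omega/2+\pi)}{E(\omega)},\qquad g(\omega)=\Big[\prod_{l=0}^{p-1}\Gamma\Big(\frac{\omega+2\pi l}p\Big)\Big]^{1/p}. \tag{2.3}$$

These functions are positive, even, real analytic and $2\pi$-periodic. Put

$$\kappa_{m,p}=\frac{\max g}{\min g},\qquad \nu_{m,p}=\operatorname{ave}g\cdot\operatorname{ave}\frac1g. \tag{2.4}$$

The standard local bases are the stable spline wavelets of Cohen, Daubechies and Feauveau [3], which have $p=1$. The closest earlier result I know is the bound $4^{m-1}$ for $p=1$, which I recall from Bittner [4] and do not claim as new. Černá and Finěk [5] construct bases on an interval whose conditioning is close to that of [3] on the line.

Other constructions give up one of our requirements. The B-wavelets of Chui and Wang [6] have duals of unbounded support, and compact duals are not required in [7]. The orthonormal spline multiwavelets of [8] use larger spaces $V_j$. Jansen [9] studies the propagation of variance through non-orthogonal spline wavelet transforms. I know of no earlier determination of the optimal constants for $p\ge2$.

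Our construction uses known tools: the description of complement spaces by Carnicer, Dahmen and Peña [10], approximate orthogonalization against $V_0$ as in [11], and factorization into lifting steps as in [12].

## 3 Finite Decomposition and Reconstruction, a Determinant Identity

Let $F$ and $F'$ be columns of real, exponentially decaying functions. For a matrix function $U(\omega)=\sum_kU_ke^{-ik\omega}$ with exponentially decaying coefficients, define

$$UF=\sum_kU_kF(\cdot-pk),\qquad [F,F'](\omega)=\sum_ke^{-ik\omega}\int F(x)F'(x-pk)^Tdx .$$

We abbreviate $[F,F]$ to $[F]$. For real $U_k$ we have $[UF]=U[F]U^*$. For a row $u(\omega)$ with real or complex coefficients we have $\|uF\|^2=\operatorname{ave}(u[F]u^*)$.

Put $\Phi=(\varphi(\cdot-a))_{0\le a<p}$ and $\Phi^+=(\sqrt2\varphi(2\cdot-a))_{0\le a<2p}$. By the local linear independence of B-splines, a compactly supported spline is a finite combination of them. So any $p$ real, compactly supported functions $\Psi$ in $V_1$ satisfy

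$$\begin{pmatrix}\Phi\\ \Psi\end{pmatrix}=T\Phi^+, \tag{3.1}$$

where $T$ is a $2p\times2p$ matrix of trigonometric polynomials. The matrix $T$ gives the reconstruction filters, and $T^{-1}$ gives the decomposition filters. We call $T$ *unimodular* if $T^{-1}$ also consists of trigonometric polynomials. In that case $\det T$ is a monomial in $e^{i\omega}$, so $|\det T|$ is constant.

**Proposition 3.1** *Assume (i) and (ii). Then (iii) holds if and only if $T$ is unimodular. In that case, the projection $P_0$ that deletes the levels $j\ge0$ has the form*

$$P_0f=\sum_k\langle f,\tilde\varphi_k\rangle\varphi(\cdot-k).$$

*If $T^{-1}$ has degree at most $K$, where $K\ge1$, then $\tilde\psi^a$ and $\tilde\varphi_k(\cdot+k)$ vanish outside $[-CK,CK]$, with $C=C(m,p)$.*

PROOF: Assume (iii). By (ii), an entry of $\Phi^+$ has an expansion in the levels $j\le0$, and only finitely many terms have $j=0$. The rest of the expansion is a compactly supported member of $V_0$, hence a finite combination of B-splines. This gives a polynomial left inverse of the square matrix $T$.

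Conversely, let $T$ be unimodular. The functions $\tilde\varphi_k\in L^2$ exist because $P_0$ is bounded. One application of $T^{-1}$ writes a B-spline of level $j+1$ in terms of B-splines and wavelets of level $j$, whose positions differ from its own by $O(K2^{-j})$.

Start from a B-spline of any level $J\ge1$ and descend to level zero. The total displacement is $O(K)$, uniformly in $J$. By (ii), the finite expansion so obtained gives the inner products of the B-spline with $\tilde\psi^a$ and $\tilde\varphi_k$. Thus $\tilde\psi^a$ is orthogonal to all B-splines of positive level outside an interval of length $O(K)$ about the origin. These B-splines approximate every $L^2$ function supported outside a slightly larger interval, so $\tilde\psi^a$ vanishes there. The same argument applies to $\tilde\varphi_k$. □

Let $Q$ be the orthogonal projection onto $V_0^\perp$. The next proposition identifies the quantity that no choice of finite filters can change.

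**Proposition 3.2** *If $T$ in (3.1) is unimodular, there is a constant $\beta>0$ such that*

$$\det[Q\Psi](\omega)=(\beta g(\omega))^p\quad\text{for all }\omega. \tag{3.2}$$

PROOF: If $pt\equiv\omega \pmod{2\pi}$, direct substitution shows that $(e^{-iat})_{0\le a<p}$ is an eigenvector of $[\Phi](\omega)$ with eigenvalue $E(t)$. The same holds for $[\Phi^+]$ with $2p$ in place of $p$. Hence

$$\frac{\det[\Phi^+]}{\det[\Phi]}=\frac{\prod_{l=0}^{2p-1}E\big((\omega+2\pi l)/(2p)\big)}{\prod_{l=0}^{p-1}E\big((\omega+2\pi l)/p\big)}=g^p .$$

Since $Q\Psi=\Psi-[\Psi,\Phi][\Phi]^{-1}\Phi$, the matrix $[Q\Psi]$ is the Schur complement of $[\Phi]$ in $T[\Phi^+]T^*$. Therefore

$$\det[\Phi]\cdot\det[Q\Psi]=|\det T|^2\det[\Phi^+],$$

and $|\det T|$ is constant. □

## 4 Variance of the Coefficients and a Lower Bound

Let $y_l=f(l/n)+\varepsilon_l$ with $n=2^M$, where the errors are uncorrelated with mean zero and variance $\sigma^2$. As in Section 4 of [1], we let $l$ range over $Z$ to avoid boundary corrections. Represent the sample by

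$$Iy=\sum_ly_l\Lambda(n\cdot-l),$$

where $\Lambda$ is bounded and compactly supported, and $\sum_l\Lambda(\cdot-l)=1$. The local interpolation scheme used in [1] has this form. For a local basis, each empirical coefficient $d_\lambda=\langle Iy,\tilde\psi_\lambda\rangle$ depends on finitely many observations.

**Proposition 4.1** *For $j\le M$, we have $Var(d_\lambda)=v^a(h)\sigma^2/n$, where $h=2^{j-M}$ and $v^a(h)\to\|\tilde\psi^a\|^2$ as $h\to0$.*

PROOF: Since $pk/h$ is an integer, a change of variables gives the formula with

$$v^a(h)=h\sum_l\Big(\int\Lambda(s)\tilde\psi^a(h(l+s))\,ds\Big)^2 .$$

By the Cauchy–Schwarz inequality, the square root of this expression is a seminorm of $\tilde\psi^a$ bounded by $C_\Lambda\|\tilde\psi^a\|$, uniformly in $h$. For a continuous function of compact support, the limit follows from Riemann sums and $\int\Lambda=1$. Such functions are dense in $L^2$. □

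REMARK: The coefficients of level $j$ in [1] carry an extra factor $2^{j/2}$. Thus the decay factor $\theta$ of [1, (4.6)] is exactly $1/2$ for every local basis, and the bases differ in the constant. Averaged over the $p$ shapes, the integrated variance of one term $d_\lambda\psi_\lambda$ is asymptotic to $\nu(\Psi)\sigma^2/n$.

**Theorem 4.1** *Every local basis of order $m$ and period $p$ satisfies*

$$\kappa(\Psi)\ge\kappa_{m,p}\qquad\text{and}\qquad\nu(\Psi)\ge\nu_{m,p}.$$

PROOF: Let $G=[Q\Psi]$, and let $u$ be a row of trigonometric polynomials. By (ii) and (2.2), $\|u\Psi-v\|^2\ge A\operatorname{ave}|u|^2$ for every $v\in V_0$. Hence

$$A\operatorname{ave}|u|^2\le\|uQ\Psi\|^2\le\|u\Psi\|^2\le B\operatorname{ave}|u|^2 .$$

It follows that all eigenvalues of $G(\omega)$ lie in $[A,B]$. By Propositions 3.1 and 3.2, their geometric mean is $\beta g(\omega)$. This proves the first inequality.

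For the second, rescale so that $\|\psi^a\|=1$ for every $a$, which does not change $\nu$. Let $G$ and $\beta$ now refer to the rescaled basis. The inequality of arithmetic and geometric means gives

$$1\ge\frac1p\operatorname{ave}\operatorname{tr}G\ge\beta\operatorname{ave}g. \tag{4.1}$$

Let $u$ be row $a$ of $G^{-1}$. Since $\tilde\psi^a\perp V_0$, both $\langle uQ\Psi,\tilde\psi^a\rangle$ and $\|uQ\Psi\|^2$ equal $\operatorname{ave}(G^{-1})_{aa}$. By the Cauchy–Schwarz inequality, $\|\tilde\psi^a\|^2\ge\operatorname{ave}(G^{-1})_{aa}$. Therefore

$$\nu(\Psi)\ge\frac1p\operatorname{ave}\operatorname{tr}G^{-1}\ge\frac1\beta\operatorname{ave}\frac1g,$$

and (4.1) completes the proof. □

## 5 A Class of Nearly Optimal Bases

The proof above suggests making the levels nearly orthogonal and $G$ nearly a scalar matrix. We must do both while keeping $T$ exactly unimodular. The following standard estimate controls all levels at once.

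**Lemma 5.1** *Let $e=\sum_ku_k\varphi(2\cdot-k)$, where $\sum u_k=0$ and $\sum(1+|k|)|u_k|\le\delta$. Then for every $f\in L^2(R)$,*

$$\sum_{j,k}|\langle f,2^{j/2}e(2^j\cdot-k)\rangle|^2\le C\delta^2\|f\|^2 .$$

PROOF: Since $m\ge2$, we have $|\hat e(\xi)|\le C\delta\min(|\xi|,|\xi|^{-2})$. By Parseval's identity, the sum over $k$ equals

$$\frac1{2\pi}\int_0^{2^{j+1}\pi}\Big|\sum_l\hat f(\xi+2^{j+1}\pi l)\,\overline{\hat e(2^{-j}\xi+2\pi l)}\Big|^2d\xi .$$

By the Cauchy–Schwarz inequality, this is at most

$$\sup_t\sum_l|\hat e(t+2\pi l)|\cdot\frac1{2\pi}\int|\hat f(\xi)|^2|\hat e(2^{-j}\xi)|\,d\xi .$$

Both $\sum_l|\hat e(t+2\pi l)|$ and $\sum_j|\hat e(2^{-j}\xi)|$ are at most $C\delta$. Now sum over $j$. □

**Theorem 5.1** *For every $m\ge2$, $p\ge1$ and $0<\epsilon<1/2$, there is a local basis of order $m$ and period $p$ with*

$$\kappa(\Psi)\le\kappa_{m,p}+\epsilon\qquad\text{and}\qquad\nu(\Psi)\le\nu_{m,p}+\epsilon .$$

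*Its wavelets have $m$ vanishing moments. The $\psi^a$ and $\tilde\psi^a$ are supported in an interval of length at most $C(m,p)\log(1/\epsilon)$.*

PROOF: Constants in this proof may depend on $m$ and $p$. We work in the Banach algebra of functions $\sum u_ke^{-ik\omega}$ with real $u_k$ and norm $\sum(1+|k|)^m|u_k|$. Truncating a real analytic member at degree $K$ causes an error $O(e^{-cK})$.

*Step 1: one shape, nearly orthogonal to $V_0$.* Write $(1+z)^m=R_0(z^2)+zR_1(z^2)$. The polynomials $R_0$ and $R_1$ are coprime, since $(1+z)^m$ and $(1-z)^m$ have no common zero. For period one, the first row of (3.1) is a constant multiple of $(R_0,R_1)$ evaluated at $e^{-i\omega}$. Bézout's identity completes this row to a unimodular matrix. We obtain a compactly supported $\chi\in V_1$ such that the integer translates of $\varphi$ and $\chi$ form an algebraic basis of the compactly supported members of $V_1$.

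We have $Q\chi=\chi-\sum s_k\varphi(\cdot-k)$ with exponentially decaying $s_k$. The function $Q\chi$ has $m$ vanishing moments, because it is orthogonal to the translates of $\varphi$, which reproduce polynomials of degree below $m$.

For $K\ge m$, truncate $(s_k)$ to $|k|\le K$. Then adjust the entries $k=0,\dots,m-1$ to restore the sums $\sum k^rs_k$ for $0\le r<m$. This is a fixed Vandermonde system, so the adjustments are $O(e^{-cK})$. Call the result $(s_k^K)$, and put

$$\chi_K=\chi-\sum_ks^K_k\varphi(\cdot-k).$$

Then $\chi_K$ has compact support and $m$ vanishing moments. Let $X=(\chi(\cdot-a))_{0\le a<p}$ and $X_K=(\chi_K(\cdot-a))_{0\le a<p}$. Both columns give unimodular matrices in (3.1).

*Step 2: equalizing the eigenvalues.* By Proposition 3.2, the Gram matrix $H=[QX]$ has determinant $(\beta g)^p$, so it is positive definite. Write $H=RDR^*$, with $R$ unit lower triangular and $D$ positive diagonal. These factors are real analytic. They have real Fourier coefficients, because $H(-\omega)=\overline{H(\omega)}$ and the factorization is unique. Put

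$$U=(\beta g)^{1/2}D^{-1/2}R^{-1}.$$

Then $\det U=1$ and $UHU^*=\beta g\cdot\mathrm{Id}$.

The diagonal matrix $(\beta g)^{1/2}D^{-1/2}$ has determinant one. It is therefore a product of $p-1$ matrices, each acting as $\operatorname{diag}(t,1/t)$ on two adjacent coordinates, with $t(\omega)$ positive, even and real analytic. As in [12], we use the identity

$$\begin{pmatrix}t&0\\0&1/t\end{pmatrix}=\begin{pmatrix}1&t-t^2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-1/t&1\end{pmatrix}\begin{pmatrix}1&t-1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$

Thus $U$ is a finite product of triangular matrices with unit diagonal. Truncate their off-diagonal entries at degree $K$, and call the product $U_K$. It has degree $O(K)$ and determinant exactly one, and $U_K-U=O(e^{-cK})$. Define

$$\Psi_K=U_KX_K,\qquad\Psi_\infty=U(QX). \tag{5.1}$$

Both columns have $m$ vanishing moments. The matrix $T$ of $\Psi_K$ is unimodular, and $T$ and $T^{-1}$ have degree $O(K)$.

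*Step 3: passing to all levels.* The translates of $Q\chi$ span a dense subspace of $W_0=V_1\ominus V_0$. Also $U$ is invertible and $[\Psi_\infty]=\beta g\cdot\mathrm{Id}$. So the translates of $\Psi_\infty$ by $pZ$ form a Riesz basis of $W_0$, with best bounds $\beta\min g$ and $\beta\max g$ and with dual generators $(\beta g)^{-1}\Psi_\infty$. The dilates of $W_0$ give an orthogonal decomposition of $L^2(R)$. Hence $\Psi_\infty$ satisfies (i) and (ii), and

$$\kappa(\Psi_\infty)=\kappa_{m,p},\qquad\nu(\Psi_\infty)=\nu_{m,p}.$$

Let $S_K$ and $S_\infty$ be the synthesis operators $(c_\lambda)\mapsto\sum c_\lambda\psi_\lambda$ of the two systems. Each entry of

$$\Psi_K-\Psi_\infty=(U_K-U)X_K+U(X_K-QX)$$

satisfies the hypotheses of Lemma 5.1 with $\delta=O(e^{-cK})$. Therefore $\|S_K-S_\infty\|=O(e^{-cK})$. For large $K$ the operator $S_K$ is invertible, which is (i).

Both operators map the sequences supported on $j<0$ into $V_0$, and $S_\infty$ maps them isomorphically onto $V_0$. For large $K$ the same is then true of $S_K$, which is (ii). Proposition 3.1 now gives (iii), with supports of length $O(K)$.

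Finally, $\kappa=\|S\|^2\|S^{-1}\|^2$, and the dual functions are the images of the unit sequences under $(S^{-1})^*$. So $\kappa(\Psi_K)$ and $\nu(\Psi_K)$ are within $O(e^{-cK})$ of their limits. Take $K$ of order $\log(1/\epsilon)$. □

Theorems 4.1 and 5.1 show that the numbers (2.4) are the exact infima. We now evaluate them.

**Theorem 5.2** *For all $m\ge2$ and $p\ge1$,*

$$\kappa_{m,p}=\prod_{r=1}^{m-1}\left[\frac{(1+(-\rho_r)^p)^2}{1+\rho_r^{2p}}\right]^{2(-1)^p/p}. \tag{5.2}$$

*For one shape, $\kappa_{m,1}=4^{m-1}$ and $\nu_{m,1}\asymp4^m/m^2$. In general, with absolute constants,*

$$\log\kappa_{m,p}=\frac{2-(-1)^p}2\,\frac m{p^2}+O\Big(\frac m{p^4}+\frac1p\Big), \tag{5.3}$$

$$c\,\frac m{p^2}-C\le\log\nu_{m,p}\le\log\kappa_{m,p}\le C\Big(\frac m{p^2}+\frac1p\Big). \tag{5.4}$$

PROOF: Put $z_r=(-\rho_r)^p$. By (2.1) and (2.3),

$$g(\omega)^p=\text{const}\cdot\prod_r\frac{1+z_r^4-2z_r^2\cos\omega}{1+z_r^2-2z_r\cos\omega}.$$

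The derivative of the $r$th factor with respect to $\cos\omega$ has the sign of $z_r(1-z_r)(1-z_r^3)$, which is $(-1)^p$. Hence $\kappa_{m,p}=(g(0)/g(\pi))^{(-1)^p}$, and this is (5.2).

For $p=1$ we get $\kappa_{m,1}=(E(\pi/2)/E(\pi))^2$. The two-scale relation

$$E(2t)=\cos^{2m}(t/2)E(t)+\sin^{2m}(t/2)E(t+\pi)$$

gives $E(\pi)=2^{1-m}E(\pi/2)$, so $\kappa_{m,1}=4^{m-1}$.

For $|t|\le\pi$ write

$$\log E=2mL+J,\qquad L(t)=\log\frac{\sin(t/2)}{t/2},\qquad J(t)=\log\Big(1+\sum_{k\ne0}\Big|\frac t{t+2\pi k}\Big|^{2m}\Big). \tag{5.5}$$

The function $J$ is even, increases on $[0,\pi]$, and lies between $0$ and $\log3$. It follows that $\Gamma(\omega)\asymp(4/(2\pi-\omega))^{2m}$ on $[0,\pi]$. Integration gives $\nu_{m,1}\asymp4^m/m^2$.

Extend $L$, $J$ and $q(t)=t^2$ periodically from $[-\pi,\pi]$. The operator

$$\mathcal A_pF(\omega)=\frac1p\sum_{l=0}^{p-1}F\Big(\frac{\omega+2\pi l}p\Big)$$

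replaces the $k$th Fourier coefficient of $F$ by the $(pk)$th. We have $\log g=(2\mathcal A_{2p}-\mathcal A_p)\log E$, and we treat the parts of $\log E$ in turn.

The variation of $J$ is bounded uniformly in $m$, so $\mathcal A_pJ=\operatorname{ave}J+O(1/p)$. Since $L'(\pi-)=-1/\pi$, the periodic function $L+q/(2\pi^2)$ is $C^2$ and piecewise smooth, so its Fourier coefficients are $O(k^{-4})$. The Fourier coefficients of $q$ are $2(-1)^k/k^2$ for $k\neq0$. Combining these facts gives

$$\log g=\text{const}+\frac m{p^2}h_p+O(1/p),\qquad h_p(\omega)=\frac{q(\omega+(p+1)\pi)-\frac12q(\omega+\pi)}{\pi^2}+Y_p(\omega), \tag{5.6}$$

where $Y_p\in C^2$ does not depend on $m$ and $\sup|Y_p|=O(p^{-2})$. The first term of $h_p$ has oscillation $1/2$ for even $p$ and $3/2$ for odd $p$. This proves (5.3) and the last inequality of (5.4). The middle inequality is immediate from (2.4).

Each $h_p$ is continuous, and it is nonconstant because it has a corner at zero. Along even $p$ and along odd $p$, it converges uniformly to a nonconstant function. Hence there is an absolute $c>0$ such that, for every $p$, the values of $h_p$ on some interval of length $c$ exceed its values on another such interval by at least $c$. Restrict the two averages in $\nu_{m,p}$ to these intervals and use (5.6). This gives the first inequality of (5.4). □

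**Corollary 5.1** *Let $p=p(m)$. Local bases of order $m$ and period $p$ can be chosen with $\kappa$ bounded in $m$ if and only if $m/p^2$ is bounded. The same holds for $\nu$. If $m/p^2\to0$, both can be made to tend to one.*

PROOF: Combine Theorems 4.1 and 5.1 with (5.4). □

## 6 Risk of Shrinkage and Threshold Estimators

In this section the errors are independent $N(0,\sigma^2)$ and $1/2<\alpha\le m-2$. Put $r=\lceil\alpha\rceil$. Let $\mathcal F_\alpha$ consist of the functions supported in $[0,1]$ whose derivatives of orders $0,\dots,r-1$ are bounded by one, and whose $(r-1)$th derivative is Hölder with exponent $\alpha-r+1$ and constant one. Let

$$R_n=(\sigma^2\log n/n)^{2\alpha/(2\alpha+1)} .$$

Since $\alpha>1/2$, the representation $If$ of the noiseless sample satisfies

$$\sup_{f\in\mathcal F_\alpha}\|If-f\|=O(n^{-\min(\alpha,1)})=o(n^{-1/2}). \tag{6.1}$$

Fix $\gamma$ with $2\alpha/(2\alpha+1)<\gamma<1$. A *coordinatewise estimator* has the form

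$$f^*=f_0^*+\sum_\lambda\eta_\lambda(d_\lambda)\psi_\lambda. \tag{6.2}$$

Here $f_0^*$ is any estimator with values in $V_{j_0}$, where $2^{j_0}=O(n^{1-\gamma})$. The sum is finite and involves levels $j_0\le j\le M$. The $\eta_\lambda$ are nonrandom Borel functions that may depend on $n$. They include the products of shrinkage factors with hard or soft thresholds used in [1]. We require that, when $f=0$,

$$\mathbb E_0\|f^*\|^2=O(n^{-\gamma}). \tag{6.3}$$

An estimator that attains the minimax rate, up to logarithms, on some smoother Hölder class satisfies (6.3) for a suitable $\gamma$.

**Theorem 6.1** *Fix a local basis $\Psi$ of order $m$ and period $p$. Under the assumptions of this section, every sequence of estimators (6.2) satisfying (6.3) has*

$$\liminf_{n\to\infty}R_n^{-1}\sup_{f\in\mathcal F_\alpha}\mathbb E_f\|f^*-f\|^2\ \ge\ c\,p^{-1/(2\alpha+1)}\nu(\Psi)^{2\alpha/(2\alpha+1)}. \tag{6.4}$$

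*There is a sequence of soft threshold estimators (6.2) satisfying (6.3) with*

$$\limsup_{n\to\infty}R_n^{-1}\sup_{f\in\mathcal F_\alpha}\mathbb E_f\|f^*-f\|^2\ \le\ C\kappa(\Psi). \tag{6.5}$$

*The constants $c>0$ and $C$ depend only on $\alpha$ and $\gamma$.*

PROOF: Terms written with $O$, $o$ or $\asymp$ may depend on $\Psi$, $\Lambda$ and $\sigma$. Constants written $c$ or $C$ do not.

*A test function.* For (6.4), rescale so that $\|\tilde\psi^a\|=1$. This changes neither $\nu$ nor the class (6.2). For signs $\zeta_a=\pm1$ and a frequency $\omega$, put

$$S(x)=\sum_{a,k}\zeta_ae^{ik\omega}\psi^a(x-pk),\qquad\mu^2=\frac1p\int_0^p|S|^2 .$$

The average of $\mu^2$ over signs and frequencies is $\nu(\Psi)$. Fix signs and $\omega\notin\pi Z$ with $\mu^2\ge\nu(\Psi)$.

Since $S(x+p)=e^{i\omega}S(x)$, the coefficient of $\varphi(2\cdot-l)$ in $S$ has the form $\sum_tb_te^{ilt}$. Here $t$ ranges over the $2p$ points of $(-\pi,\pi]$ with $2pt\equiv\omega\pmod{2\pi}$. Poisson summation gives

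$$S(x)=\sum_tb_t\sum_k\hat\varphi(t+2\pi k)e^{2i(t+2\pi k)x}.$$

Thus $\sum_t|b_t\hat\varphi(t)|^2\le\mu^2$. For $k\ne0$ we have $|\hat\varphi(t+2\pi k)|\le(2|k|-1)^{-m}|\hat\varphi(t)|$. Since $r\le m-2$, the Cauchy–Schwarz inequality yields

$$\|S^{(s)}\|_\infty\le C\sqrt p\,\mu,\qquad0\le s\le r. \tag{6.6}$$

Fix a nonzero smooth $w$ supported in $[1/4,3/4]$ with $0\le w\le1$. Let $b=\frac14\big(\gamma-\frac{2\alpha}{2\alpha+1}\big)$ and $\tau^2=b\sigma^2\log n/n$. Set

$$f=\tau\sum_{a,k}\zeta_a\,w(pk2^{-j})\cos(k\omega)\,\psi^a_{j,k}.$$

For large $j$ this function is supported in $[0,1]$. Uniformly in $x$ and for $0\le s\le r$,

$$f^{(s)}(x)=\tau2^{j(s+1/2)}\big[w(x)\operatorname{Re}S^{(s)}(2^jx)+O(2^{-j})\big].$$

By (6.6) and interpolation between the derivatives of orders $r-1$ and $r$, we have $f\in\mathcal F_\alpha$ if $j$ is large and $C\sqrt p\,\mu\tau2^{j(\alpha+1/2)}\le1$. Take the largest such $j$. Then $2^j\asymp(n/\log n)^{1/(2\alpha+1)}$, so $j$, $M-j$ and $j-j_0$ all tend to infinity. Because $e^{2i\omega}\ne1$, the mean value of $(\operatorname{Re}S)^2$ is $\mu^2/2$. Hence, for large $n$,

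$$\|f\|^2=(\tfrac12+o(1))\,2^j\tau^2\mu^2\|w\|^2\ge c\,p^{-1/(2\alpha+1)}\nu(\Psi)^{2\alpha/(2\alpha+1)}R_n. \tag{6.7}$$

*The estimator misses $f$.* We apply the change of measure argument of Brown and Low [13] to each coefficient. By Proposition 4.1, the nonzero values of $n\,Var(d_\lambda)$ are bounded away from zero, and on level $j$ they tend to $\sigma^2$. A coefficient of variance zero is identically zero.

By (6.1), the mean of $d_\lambda$ is $\langle f,\tilde\psi_\lambda\rangle+o(n^{-1/2})$, uniformly in $\lambda$. The first term is at most $\tau$ in absolute value on level $j$ and vanishes on the other levels. So for large $n$, every squared mean is at most $2b\log n$ times the corresponding variance. The Cauchy–Schwarz inequality with the Gaussian likelihood ratio gives

$$(\mathbb E_f|\eta_\lambda(d_\lambda)|)^2\le n^{2b}\,\mathbb E_0\eta_\lambda(d_\lambda)^2 .$$

Put $u=\sum_\lambda\mathbb E_f\eta_\lambda(d_\lambda)\,\psi_\lambda$. By (ii), (2.2) and (6.3),

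$$\|u\|^2\le(B/A)\,n^{2b}\,\mathbb E_0\|f^*\|^2=o(\|f\|^2).$$

It remains to remove the coarse term. Each $\psi^a$ has integral zero, since otherwise the inner products of $1_{[0,1]}$ with the $\psi_\lambda$ would not be square summable. So $f$ has a compactly supported primitive of norm $O(2^{-j}\|f\|)$. Every $v\in V_{j_0}$ satisfies $\|v'\|=O(2^{j_0}\|v\|)$, and integration by parts gives $|\langle f,v\rangle|=o(\|f\|\|v\|)$.

Let $\Pi$ be the orthogonal projection onto $V_{j_0}^\perp$. By Jensen's inequality,

$$\mathbb E_f\|f^*-f\|^2\ge\|\Pi(u-f)\|^2=(1+o(1))\|f\|^2 .$$

Together with (6.7), this proves (6.4).

*The upper bound.* Return to the original normalization, for which $\|\tilde\psi^a\|^2\le1/A$. Take $j_0=0$ and $f_0^*=\sum\langle Iy,\tilde\varphi_k\rangle\varphi(\cdot-k)$, summed over the finitely many $k$ for which the support of $\tilde\varphi_k$ meets $[0,1]$. By (6.1) and the proof of Proposition 4.1, $\mathbb E_f\|f_0^*-P_0f\|^2=O(1/n)$.

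Choose a fixed $\ell_0$ such that $s_\lambda^2:=Var(d_\lambda)\le2\sigma^2/(An)$ for $j\le M-\ell_0$. Use the indices with $0\le j\le M-\ell_0$ for which the support of $\tilde\psi_\lambda$ meets $[0,1]$. There are at most $2^j+O(1)$ of them on level $j$. Let $\eta_\lambda$ be the soft threshold at $s_\lambda\sqrt{2\log n}$. For $X\sim N(\vartheta,s_\lambda^2)$, the risk bound of Donoho and Johnstone [14] gives

$$\mathbb E(\eta_\lambda(X)-\vartheta)^2\le s_\lambda^2/n+\min\{\vartheta^2,(1+2\log n)s_\lambda^2\}.$$

Soft thresholding is a contraction, and by (6.1) the squared biases of the $d_\lambda$ sum to $o(1/n)$. The squared coefficients of $f$ on the levels $j\ge j_1$ sum to at most $\operatorname{dist}(f,V_{j_1})^2/A$. Thus for $0\le j_1\le M-\ell_0$,

$$\mathbb E_f\|f^*-f\|^2\le C\kappa(\Psi)\Big[2^{j_1}\frac{\sigma^2\log n}n+\operatorname{dist}(f,V_{j_1})^2\Big]+O\Big(\frac{\log^2n}n\Big). \tag{6.8}$$

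At $f=0$ the same inequalities give risk $O(1/n)$, so (6.3) holds.

Finally we bound the distance uniformly in $m$. For $f\in\mathcal F_\alpha$, the $r$th difference with step $h\le1$ has norm at most $Ch^\alpha$. Hence $\int_{|\xi|\ge t}|\hat f|^2\le Ct^{-2\alpha}$ for all $t>0$. Approximate $f$ by the member of $V_j$ whose Fourier transform agrees with $\hat f$ on $|\xi|<2^j\pi$. The sum in (5.5) is at most $C(|t|/\pi)^{2m}$, and $m\ge\alpha+1$. Dyadic summation therefore gives

$$\operatorname{dist}(f,V_j)^2\le C\int|\hat f(\xi)|^2\min\Big\{1,\Big(\frac{|\xi|}{2^j\pi}\Big)^{2\alpha+2}\Big\}d\xi\le C2^{-2j\alpha}.$$

In (6.8), take $2^{j_1}$ within a factor two of $(n/(\sigma^2\log n))^{1/(2\alpha+1)}$. This proves (6.5). □

REMARK: By Theorems 4.1 and 5.2, the constant in (6.4) grows exponentially in $m$ for every fixed period. For $p=1$ it is at least $c(4^m/m^2)^{2\alpha/(2\alpha+1)}$, however the finite filters and thresholds are chosen. For $p\ge\sqrt m$, the bases of Theorem 5.1 make the bound (6.5) independent of $m$. The constants in Theorem 6.1, unlike those in Theorem 4.1, are not claimed to be exact.

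## 7 A Numerical Example

Take $m=4$, the order used in [1]. Then $5040\,E(\omega)=P(2\cos\omega)$, where

$$P(u)=u^3+120u^2+1188u+2176=\prod_{r=1}^3(u+\rho_r+\rho_r^{-1}),$$

and the $\rho_r$ are approximately $0.53528$, $0.12255$ and $0.00915$. Formula (5.2) gives the following values, the last three rounded.

| $p$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\kappa_{4,p}$ | 64 | 1.576 | 1.271 | 1.079 |

The value for two shapes is exactly

$$\kappa_{4,2}=\frac{P(0)^2}{P(\sqrt2)P(-\sqrt2)}=\frac{591872}{375607}.$$

Kantorovich's inequality gives $\nu_{4,2}\le(1+\kappa_{4,2})^2/(4\kappa_{4,2})<1.06$, whereas numerical quadrature gives $\nu_{4,1}\approx5.0$.

For comparison, the cubic B-wavelet of [1, 6] has Gram function proportional to $E(\omega)E(\omega/2)E(\omega/2+\pi)$. Its values at $0$ and $\pi$ show that its condition number is at least $(315/136)^2>5.3$. Two alternating shapes with finite filters can therefore be better conditioned than the B-wavelet with its infinite decomposition filters.
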